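# A Stochastic Fundamental Lemma for Unmeasured Light-Tailed Disturbances of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic versions of the fundamental lemma predict non-Gaussian trajectories of LTI systems when the disturbances have been measured, or when the residuals of a VARX model are i.i.d. or have a known distribution. We consider controllable and observable systems with unmeasured i.i.d. process and measurement noise. Its distribution is unknown but has a finite exponential moment, and the residuals are in general dependent. We show that the noise-free dynamics and the distribution of $2\ell+1$ consecutive samples determine all steady-state predictive distributions, where $\ell$ is a known bound on the lag. If the noise also has a nondegenerate Gaussian component, these distributions can be learned from one stabilized, randomly excited experiment of length $T$. The expected total variation distance to the exact Bayesian $N$-step prediction is at most $NT^{-1/2+o(1)}$, for all causal policies that keep second moments bounded. For fixed dimensions, the predictor is computed in $T^{1+o(1)}$ operations. The exponent $1/2$ is optimal.

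*Keywords:* Fundamental lemma, stochastic systems, non-Gaussian uncertainties, dependent residuals, nonlinear filtering, data-driven prediction

## 1. Introduction

The fundamental lemma of Willems et al. (2005) lets one experiment stand in for a model of a controllable Linear Time-Invariant (LTI) system. Its stochastic counterparts aim at the distribution of future trajectories, on which chance constraints depend. Pan et al. (2023) obtain such a lemma for non-Gaussian disturbances from Hankel matrices that contain measured disturbances. Other approaches use innovations (Wang et al., 2025), Gaussian behaviors (Sasfi et al., 2026), or sub-Gaussian bounds on prediction errors (Teutsch and Leibold, 2026).

Our starting point is the work of Ou et al. (2025), who remove the disturbance measurements from the Hankel matrices. They use undisturbed data and a Vector AutoRegressive model with eXogenous input (VARX). Its residuals have a known distribution and, in their main results, are i.i.d. Pan et al. (2026) estimate this distribution from disturbed data and prove consistency. They retain the i.i.d. assumption and list its relaxation as future work.

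This assumption is a real restriction. In a state-space model, the VARX residual is a moving average of the disturbances, and it need not be invertible. In general, input-output data then determine neither the disturbances nor their distribution. Moreover, the exact prediction is nonlinear in the past. Adding independent noise to a linear forecast can leave a constant error, however many data are used (Example 1).

In this paper, we learn the exact nonlinear prediction without recovering the disturbances or their distribution. We assume a controllable and observable system, a known bound $\ell$ on its lag, and i.i.d. noise with an exponential moment.

1. The noise-free dynamics and the distribution of $2\ell+1$ samples determine the steady-state predictions for all horizons and causal policies (Lemma 2). For slightly heavier tails, no window length suffices (Example 2).
2. If the noise has a nondegenerate Gaussian component, however weak, one stabilized and randomly excited experiment gives these predictions with expected total variation error $NT^{-1/2+o(1)}$. This holds for all policies that keep second moments bounded. The computation takes $T^{1+o(1)}$ operations for fixed dimensions (Theorem 1).

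The second result is the main one, and its closest predecessors come from statistics. Schick and Wefelmeyer (2007) estimate the marginal density of invertible linear processes at rate $T^{-1/2}$. Gassiat et al. (2020) prove consistency, without rates, for nonparametric translation hidden Markov models. For models with finitely many hidden states, the spectral method of Hsu et al. (2012) needs lower bounds on singular values, which are not available here. Han et al. (2024) avoid such bounds, but their optimal predictor has a running time whose exponent grows with the number of states. If computation is ignored, a nearly parametric rate is suggested by the small entropy of Gaussian mixtures (Ghosal and van der Vaart, 2001). We are not aware of a published method that attains it for the present class in polynomial time.

The key step is a representation by a matrix whose entries are quotients of Fourier averages over the columns of a Hankel matrix. We choose each denominator as large as the data permit. This choice is related to maximal-volume cross approximation (Goreinov and Tyrtyshnikov, 2001; Oseledets and Tyrtyshnikov, 2010). We prove that a very short search suffices and that the result is stable in total variation.

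Section 2 states the problem. Section 3 constructs and analyzes the predictor. Section 4 gives examples that delimit the results, and Section 5 concludes.

### Notation

We write $Z_{[i,j]}$ for the stacked vector $(Z_i,\dots,Z_j)$ and $Z_{\le k}$ for the whole past. The block Hankel matrix of a sequence $z$ with $n$ block rows is $\mathcal H_n(z)$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $d_{\rm TV}(\mu,\nu)=\sup_{\mathcal E}|\mu(\mathcal E)-\nu(\mathcal E)|$. A *word* is a finite sequence of vectors, and juxtaposition of words means concatenation.

The constant $\kappa$ may change from line to line. Both $\kappa$ and the meaning of "large $T$" depend only on the system matrices, on $\ell$, on the experiment, and on the constants in Assumption 2 below.

## 2. Preliminaries

For $k\in\mathbb Z$, consider
$$
\begin{aligned}
X_{k+1}&=AX_k+BU_k+EW_k+E_gH_k,\\
Y_k&=CX_k+FW_k+F_gH_k,
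\end{aligned}\tag{1}
$$
with $X_k\in\mathbb R^{n_x}$ and $Y_k\in\mathbb R^{n_y}$. The vectors $W_k$ are i.i.d. and of any finite dimension. Their components may be dependent, discrete, or have nonzero mean. The vectors $H_k\sim\mathcal N(0,I)$ are i.i.d. and independent of $W$. The matrices, the dimension $n_x$, and the distribution of $W_k$ are unknown.

**Assumption 1 (System properties).** The pair $(A,B)$ is controllable. An integer $\ell\ge1$ is known for which $\mathcal O=[C^\top,\dots,(CA^{\ell-1})^\top]^\top$ has full column rank.

**Assumption 2 (Tails).** For some unknown $\gamma,\bar w>0$, either

- (a) $\mathbb E\,e^{\gamma|W_k|^2}\le\bar w$, or
- (b) $\mathbb E\,e^{\gamma|W_k|}\le\bar w$.

Case (a) includes all bounded distributions. Case (b) contains case (a), up to the constants, and also covers Gamma and Laplace distributions.

**Assumption 3 (Gaussian component).** The matrix $\begin{bmatrix}zI-A&-E_g\\C&F_g\end{bmatrix}$ has full row rank for all $|z|=1$.

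For instance, this holds if $E_g=0$, $F_g$ is invertible, and $A$ has no eigenvalue on the unit circle. It holds for every $A$ if $[E_g^\top\;F_g^\top]^\top$ has full row rank.

### 2.1. VARX model

Following Sadamoto (2023) and Ou et al. (2025), let $\Theta_y=CA^\ell\mathcal O^\dagger$. Write $[a_0,\dots,a_\ell]=[-\Theta_y,\,I]$ and define
$$
a(z)=\sum_{j=0}^{\ell}a_jz^j,\qquad b(z)=\sum_{j=1}^{\ell}\sum_{i=0}^{j-1}a_jCA^{j-1-i}z^i .
$$
Since $\sum_ja_jCA^j=0$, we have $a(z)C=b(z)(zI-A)$. Let $\Theta_u$ collect the coefficients of $b(z)B$. Set $\Theta=[\Theta_y\;\Theta_u]$ and $Z_k=(Y_{[k-\ell,k-1]},U_{[k-\ell,k-1]})$. With the forward shift $q$, every solution of (1) satisfies
$$
Y_k=\Theta Z_k+V_k,\qquad V_k=m(q)W_{k-\ell}+m_g(q)H_{k-\ell},\tag{2}
$$
where $m=bE+aF$ and $m_g=bE_g+aF_g$. Thus the residual $V$ is a moving average of order $\ell$ that does not depend on the inputs.

**Lemma 1 (Structure of the residual).** *Let Assumption 1 hold.*

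*(i) The matrix $[-b(z)\;\;a(z)]$ has full row rank for $|z|\ge1$.*

*(ii) Under Assumption 3, there are $\sigma\in(0,2]$ and a real polynomial matrix $m'$ of degree at most $\ell$ such that $V$ has the law of the process*
$$
m(q)W_{k-\ell}+m'(q)H'_{k-\ell}+\sigma\zeta_k .
$$
*Here $H'$ and $\zeta$ are standard Gaussian white noises, and $W,H',\zeta$ are independent.*

*Proof.* (i) We adapt an argument for minimum-norm filters (Kumaresan, 1983). Suppose that a row vector $\xi\ne0$ annihilates $a(z_0)$ and $b(z_0)$. Then $\xi a(z)=(z-z_0)p(z)$ and $\xi b(z)=(z-z_0)r(z)$ for polynomials with $p(z)C=r(z)(zI-A)$. Hence $\sum_jp_jCA^j=0$. For $p=[p_0,\dots,p_{\ell-1}]$ this means $p\mathcal O=0$, so $\Theta_yp^*=0$.

Comparing coefficients gives $-\xi\Theta_y=\vec p-z_0p$, where $\vec p=[0,p_0,\dots,p_{\ell-2}]$. Therefore $z_0|p|^2=\vec p\,p^*$. Since $p_{\ell-1}=\xi\neq0$, we have $|\vec p|<|p|$, and so $|z_0|<1$.

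(ii) The product of $[-b\;\;a]$ and the matrix in Assumption 3 is $[0\;\;m_g]$. Hence $m_g$ has full row rank on the unit circle, and $m_gm_g^*-\sigma^2I$ is positive definite there for small $\sigma$. By the matrix Fejér–Riesz theorem (Hannan, 1970), such a trigonometric polynomial of degree at most $\ell$ equals $m'm'^*$ with $m'$ as stated. Centered stationary Gaussian processes with equal spectra have equal laws. $\square$

### 2.2. Causality and problem statement

**Definition 1 (Causal run).** A solution of (1) is a *causal run* if there is a random element $\Xi$, independent of $(W,H)$, such that for all $k$:

- (i) $U_k=\pi_k(\Xi,Y_{\le k})$ for a measurable map $\pi_k$;
- (ii) $Y_k$ is a measurable function of $(\Xi,V_{\le k})$.

Condition (i) admits nonlinear and randomized policies. Condition (ii) corresponds to the causality requirement of Ou et al. (2025). It expresses steady-state operation: no separate information about an initial state is left. If it holds up to some time, then by (2) it continues to hold under any policy.

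In a causal run, $\mathcal F_k:=\sigma(\Xi,Y_{\le k})=\sigma(\Xi,V_{\le k})$. Our target is
$$
\mathsf P_N=\operatorname{Law}\big((U,Y)_{[1,N]}\mid\mathcal F_0\big).
$$
This is the prediction of a Bayesian filter that knows the system, the noise distribution, and all past measurements.

**Assumption 4 (Recorded data).** The record $(u,y,\epsilon)^{\rm d}_{[1,T]}$ is taken from the stationary solution of (1) under $U=\mathcal KY+\epsilon$. Here $\mathcal K$ is a causal, finite-dimensional, internally stabilizing LTI controller, which need not be known. The excitation $\epsilon$ is i.i.d., bounded, centered, and independent of $(W,H)$, with known covariance $\Sigma_\epsilon\succ0$.

If $A$ is Schur stable, one may take $\mathcal K=0$.

**Remark 1 (Existence of causal runs).** The closed loop in Assumption 4 is a causal run with $\Xi=\epsilon$. Indeed, (2) and the controller form a linear recursion driven by $(V,\epsilon)$, and it suffices to show that this recursion is Schur stable. An eigenvalue with $|z|\ge1$ gives a nonzero exponential solution with $a(z)y=b(z)Bu$. By Lemma 1(i) and observability, the kernel of $[-b(z)\;\;a(z)]$ equals the image of $x\mapsto((zI-A)x,Cx)$, as both have dimension $n_x$. So the exponential solution comes from the noise-free closed loop of (1), which contradicts its stability.

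## 3. Forward uncertainty propagation without disturbance information

We first factorize the characteristic function of the residuals. We then truncate the factorization to a finite matrix and estimate this matrix up to a diagonal similarity.

### 3.1. System decomposition

For a word $t=(t_1,\dots,t_n)$ over $\mathbb R^{n_y}$, let $\chi(t)=\mathbb E\exp(\mathrm i\sum_kt_k^\top V_k)$.

**Lemma 2 (Exact propagation).** *Let Assumptions 1 and 2 hold. For all words $x,y$ and every word $s$ of length $\ell$,*
$$
\chi(xsy)\,\chi(s)=\chi(xs)\,\chi(sy).\tag{3}
$$
*Consequently, $\Theta$ and the law of $2\ell+1$ consecutive input-output samples determine the law of $V$. They thus determine $\mathsf P_N$, as a function of the past and the policy, for every $N$ and every causal run.*

*Proof.* The pair $(W_k,H_k)$ enters only $V_k,\dots,V_{k+\ell}$, and it does so linearly. Padding $t$ with zeros, we get $\chi(t)=\prod_{k\in\mathbb Z}\psi(t_k,\dots,t_{k+\ell})$ for one characteristic function $\psi$. In $\chi(xsy)$, the factors whose window starts before $s$ do not involve $y$, and the others do not involve $x$. This proves (3).

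By (2), the given samples determine $\chi$ on words of length at most $\ell+1$. By Assumption 2, $s\mapsto\chi(s)$ is real analytic. Since $\chi(0)=1$, it is nonzero on a dense set. So (3) and continuity determine $\chi$ on longer words, by induction on their length. Finally, $\mathsf P_N$ is the image of $\operatorname{Law}(V_{[1,N]}\mid V_{\le0})$ under (2) and the policy. $\square$

Factorizations of this kind are classical; see Kotlarski (1967) and Mao and Kschischang (2005). The obstacle to using (3) with data is the division by $\chi(s)$. This function can vanish, and it can be far smaller than $\chi(xsy)$.

From now on, Assumptions 1–4 hold. Let $d=\ell n_y$ and group the residuals into blocks $S_k=V_{[(k-1)\ell+1,k\ell]}\in\mathbb R^d$. By Lemma 1(ii), we have, in law,
$$
S_k=P_k+Q_{k-1}+\sigma\zeta_k,\tag{4}
$$
with i.i.d. pairs $(P_k,Q_k)$ and an independent standard Gaussian white noise $\zeta$ in $\mathbb R^d$. Put $c=\sigma^2/4\le1$ and
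$$
\Phi(s,t)=e^{-c(|s|^2+|t|^2)}\,\mathbb E\,e^{\mathrm i(s^\top P_0+t^\top Q_0)}.\tag{5}
$$
The characteristic function of $S_{[1,n]}$ is then
$$
\phi(t_1,\dots,t_n)=\Phi(0,t_1)\Phi(t_1,t_2)\cdots\Phi(t_n,0).\tag{6}
$$
In general $\Phi$ is not identifiable. For example, if $P_0$ and $Q_0$ are independent, their laws can be exchanged.

### 3.2. Fourier basis structure

We use the parameters
$$
\lambda=\log T,\quad M=\lceil\lambda^2\rceil,\quad J=\lceil\lambda^3\rceil,\quad D=(2J+1)^d,\quad\delta=\lambda^8T^{-1/2},
$$
$$
L=\begin{cases}\lceil(\log\lambda)^3\rceil&\text{under Assumption 2(a)},\\ \lceil\lambda(\log\lambda)^{-3/2}\rceil&\text{under Assumption 2(b)}.\end{cases}\tag{7}
$$
In both cases $\lambda^L=T^{o(1)}$. For a spacing $h$ in the set
$$
\mathcal G=\{\lambda^{-2}(1+i/(JD)):\ i=0,\dots,JD-1\},
$$
define the $D$ frequencies $\Lambda_h=h\{-J,\dots,J\}^d$ and the cube $\mathbb B_h=[-\pi/h,\pi/h)^d$. Densities and norms $\|\cdot\|_1$ refer to Lebesgue measure, scaled so that $\mathbb B_h$ has mass one.

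Let $\mathcal D(v)=\operatorname{diag}(e^{-\mathrm is^\top v})_{s\in\Lambda_h}$. For a matrix $\Psi$ indexed by $\Lambda_h$, put $\Pi_0^\Psi=I$ and
$$
\Pi^\Psi_n=\Psi\,\mathcal D(v_1)\,\Psi\cdots\mathcal D(v_{n-1})\,\Psi,\qquad p^\Psi=[\Pi^\Psi_{M+2}]_{00}.\tag{8}
$$
These are functions of $v_1,v_2,\ldots\in\mathbb B_h$, extended by zero. We also regard $\Phi$ as a matrix indexed by $\Lambda_h$.

**Lemma 3 (Truncation).** *For large $T$, all $h\in\mathcal G$ and all $n\le M+2$, every entry of $\Pi^\Phi_n$ has $L^1$ norm at most $2$. The density $p$ of $S_{[1,M+1]}$ satisfies $\|p-p^\Phi\|_1\le1/T$.*

*Proof.* The function $\Phi$ is the characteristic function of a pair $(P^\circ,Q^\circ)$. By (6), $S$ has the law of $P_k^\circ+Q^\circ_{k-1}$ for i.i.d. copies of this pair. View $\mathbb B_h$ as a torus, and let
$$
\rho(x,y)=\sum_{s,t\in\Lambda_h}\Phi(s,t)e^{-\mathrm i(s^\top x+t^\top y)}.
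$$
This is the truncated Fourier series of the density of $(P^\circ,Q^\circ)$ on the torus. By (5) and $hJ\ge\lambda$, the truncation error is uniformly at most $\varepsilon_0=\kappa\lambda^{4d}e^{-c\lambda^2/2}$.

Consider the image of the complex measure with density $e^{\mathrm i(s^\top x_0+t^\top y_{n-1})}\prod_{k=0}^{n-1}\rho(x_k,y_k)$ under $v_k=x_k+y_{k-1}$. Comparing Fourier coefficients shows that this image has density $[\Pi_n^\Phi]_{st}$. Its norm is therefore at most $(1+\varepsilon_0)^n\le2$.

For the same reason, $p^\Phi$ is within $(1+\varepsilon_0)^{M+2}-1$ of the density of $S_{[1,M+1]}$ on the torus. That density is within $2(M+1)\mathbb P[S_1\notin\mathbb B_h]\le\kappa Me^{-\lambda^2/\kappa}$ of $p$. $\square$

Next we show that some spacing keeps all frequencies away from the zeros of the characteristic function of one block.

**Lemma 4 (Choice of frequencies).** *Let $K=\kappa\log\lambda$ in case (a), with a suitable $\kappa$, and $K=\lambda(\log\lambda)^{-8/5}$ in case (b). For large $T$ there is $h\in\mathcal G$ such that*
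$$
\max\{|\phi(t)|,1/T\}\ge e^{-K(1+|t|^2)}\quad\text{for all }t\in\Lambda_h.\tag{9}
$$

*Proof.* We begin with an interpolation bound. Let $g$ be holomorphic on $|\operatorname{Im}z|<w$, with $|g|\le\bar g$ and $g(0)=1$. Let $z_1,\dots,z_n\in(0,r]$ have mutual distances at least $\eta$, and let $n\ge e^{\pi r/(2w)}\log(2\bar g)$. Then
$$
\max_i|g(z_i)|\ge\frac1{2n}\tanh\Big(\frac{\pi\eta}{4w}\Big)^n.\tag{10}
$$
To prove this, map the strip onto the unit disc by $\omega=\tanh(\pi z/(4w))$, and let $\mathcal B(\omega)=\prod_i\frac{\omega-\omega_i}{1-\omega_i\omega}$. Integrate $g/(\omega\mathcal B)$ over circles whose radius tends to one. The residue theorem and $|\mathcal B(0)|\le\omega_i$ give
$$
1\le\bar g\,|\mathcal B(0)|+\sum_i\frac{|g(z_i)|}{|\mathcal B'(\omega_i)|}.
$$
Since $\tanh x\le\exp(-e^{-2x})$ for $x\ge0$, the first term is at most $1/2$. Moreover, $|\mathcal B'(\omega_i)|\ge\prod_{i'\ne i}\tanh(\pi|z_i-z_{i'}|/(4w))$. This proves (10).

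Fix $0\neq j\in\{-J,\dots,J\}^d$. We apply (10) to $g(z)=\phi(zj/|j|)$, with $\bar g=\mathbb Ee^{w|S_1|}$. The points $h|j|$, $h\in\mathcal G$, are separated by $\eta=\lambda^{-2}/(JD)$, and $\log(1/\eta)\le\kappa\log\lambda$.

In case (a), take $w=r=1+2\lambda^{-2}|j|$. Then $r\le\kappa\lambda$ and $r\le1+2|hj|$. Since $\log(2\bar g)\le\kappa r^2$, we can choose $n\le\kappa r^2\le J$. By (10), fewer than $n$ spacings violate $|\phi(hj)|\ge e^{-\kappa r^2\log\lambda}$.

In case (b), fix $w$ with $\bar g<\infty$, and take $r=(\log\lambda)^{4/5}$ and $n=\lceil\sqrt\lambda\rceil\le J$. Among the spacings with $|hj|\le r$, fewer than $n$ violate $|\phi(hj)|\ge e^{-\kappa\sqrt\lambda\log\lambda}\ge e^{-K}$. If $|hj|>r$, then $e^{-K|hj|^2}\le1/T$.

In both cases, each $j$ excludes fewer than $J$ spacings. There are fewer than $D$ vectors $j$, and $|\mathcal G|=JD$, so one spacing remains. $\square$

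### 3.3. Estimation of residual data

Let $g_j=(g_j^u,g_j^y)=\mathbb E[(U_{k+j},Y_{k+j})\epsilon_k^\top]\Sigma_\epsilon^{-1}$ be the closed-loop impulse response of the experiment. Then $g_0^u=I$ and
$$
CA^{j-1}B=g_j^y-\sum_{i=1}^{j-1}CA^{i-1}B\,g^u_{j-i}.
$$
Since $n_x\le d$, the matrix $\mathcal C=[B,\dots,A^{d-1}B]$ has full row rank. Hence $\Theta_y=(CA^\ell\mathcal C)(\mathcal O\mathcal C)^\dagger$. Together with the definition of $b(z)B$, this expresses $\Theta$ through $g_1,\dots,g_{\ell+d}$.

Define $\hat\Theta$ by inserting sample means for the $g_j$ and discarding singular values below $T^{-1/4}$ in the pseudoinverse. Form the residuals $\hat v_k=y^{\rm d}_k-\hat\Theta z^{\rm d}_k$ and group them into blocks $\hat s_k$. For a word $t$ of length $2L+2$, set
$$
\hat\phi(t)=\text{the average of }e^{\mathrm it^\top\mathsf h}\text{ over the columns }\mathsf h\text{ of }\mathcal H_{2L+2}(\hat s).
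$$
Shorter words are padded with zeros.

**Lemma 5 (Accuracy of the data).** *For large $T$, with probability at least $1-1/T$, we have $\|\hat\Theta-\Theta\|\le\kappa\lambda^3T^{-1/2}$ and*
$$
|\hat\phi(t)-\phi(t)|\le\delta\quad\text{for all }h\in\mathcal G,\ t\in\Lambda_h^{2L+2}.\tag{11}
$$

*Proof.* Each estimate below fails with probability $O(T^{-2})$. Write $(U_k,Y_k)=\sum_{i\ge0}g_i\epsilon_{k-i}+\nu_k$. The $g_i$ decay geometrically. The process $\nu$ is independent of $\epsilon$ and has an exponential moment, so $\max_{1\le k\le T}|\nu_k|\le\lambda^2$.

Given $\nu$, the sum $\sum_k\nu_{k+j}\epsilon_k^\top$ is a martingale with increments at most $\kappa\lambda^2$. The centered sums $\sum_k\epsilon_{k+j-i}\epsilon_k^\top$ are martingales with bounded increments. Apply Azuma's inequality for $i\le\lambda^2$, and use the geometric decay for larger $i$. This shows that each required sample mean is within $\kappa\lambda^3T^{-1/2}$ of $g_j$.

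For large $T$, exactly $n_x$ singular values are then retained. The truncated matrix is within twice the estimation error of $\mathcal O\mathcal C$. The pseudoinverse is locally Lipschitz on matrices of fixed rank (Wedin, 1973), which gives the bound on $\hat\Theta$.

It follows that $|\hat v_k-v_k|\le\kappa\lambda^5T^{-1/2}$. Words have at most $\lambda$ letters, each of norm at most $\kappa\lambda$. So using the true residuals changes $\hat\phi$ by at most $\kappa\lambda^7T^{-1/2}\le\delta/2$.

For the true residuals, the columns whose indices agree modulo $2L+3$ are i.i.d. Hoeffding's inequality in each class bounds the probability of a deviation above $\delta/2$ by $\kappa L\exp(-\delta^2T/(\kappa L))$. A union bound over at most $JD^{2L+3}\le T$ words completes the proof. $\square$

### 3.4. Data-driven representation

We construct a matrix $G$ in three steps.

- (i) Choose $h\in\mathcal G$ to maximize $\min_{t\in\Lambda_h}(|\hat\phi(t)|+\delta)^{1/(1+|t|^2)}$. Write $\Lambda=\Lambda_h$.
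- (ii) For each $s\in\Lambda$, choose words $x_s,y_s\in\Lambda^L$ that maximize $|\hat\phi(x_s\,s\,y_s)|$. Let $\Lambda_+$ be the set of $s$ for which this maximum is at least $4\delta$.
- (iii) Set
$$
G(s,t)=\frac{\hat\phi(x_s\,s\,t\,y_t)}{\hat\phi(x_s\,s\,y_s)}\tag{12}
$$
if $s,t\in\Lambda_+$ and the numerator has modulus at least $4\delta$. Otherwise set $G(s,t)=0$.

The following lemma is the core of the paper. It allows some entries of $G$ to be inaccurate, and shows that these entries carry little weight in the product (8).

**Lemma 6 (Stable representation).** *Let $\Gamma=(2D)^L$. For large $T$, (11) implies*
$$
\|p^G-p^\Phi\|_1\le(M+2)\,\Gamma^8\delta .
$$

*Proof.* For large $T$, (7) gives $K\ge1$ and $L\ge(2K/c)\max\{1,\log(\lambda/K)\}$. Hence
$$
K(1+c/K)^L\ge\lambda\ge\log(1/\delta),\qquad\Gamma\ge\max\{36,\,4D^L,\,e^{2K}\}.\tag{13}
$$
Also $(M+2)\Gamma^8\delta\le1$, since $\Gamma=T^{o(1)}$.

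By (11), $|\hat\phi(t)|+\delta\ge\max\{|\phi(t)|,1/T\}$. So Lemma 4 shows that the maximum in (i) is at least $e^{-K}$. Using (11) again, and $\phi(t)=\Phi(0,t)\Phi(t,0)$, we obtain
$$
\min\{|\Phi(0,t)|,|\Phi(t,0)|\}+2\delta\ge e^{-K(1+|t|^2)},\qquad t\in\Lambda.\tag{14}
$$

The *weight* of a path $t_0,\dots,t_n$ in $\Lambda$ is $\prod_{i<n}|\Phi(t_i,t_{i+1})|$. Let $\bar\alpha(s)$ be the largest weight of a path with $L$ edges that ends in $s$. Let $\bar\beta(s)$ be the largest weight of such a path that starts in $s$. Since $|\Phi|\le1$, these numbers also bound the weights of longer paths. In particular,
$$
\bar\alpha(s)|\Phi(s,t)|\le\bar\alpha(t),\qquad|\Phi(s,t)|\bar\beta(t)\le\bar\beta(s).\tag{15}
$$
Since $\Phi(0,0)=1$, every path from $0$ to $s$ has weight at most $\bar\alpha(s)$. Likewise, every path from $s$ to $0$ has weight at most $\bar\beta(s)$.

For $x,y\in\Lambda^L$, define
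$$
\alpha(x,s)=\Phi(0,x_1)\cdots\Phi(x_L,s),\qquad\beta(s,y)=\Phi(s,y_1)\cdots\Phi(y_L,0).
$$
Let $\alpha^*(s)$ and $\beta^*(s)$ be their largest moduli over $x$ and $y$. By (6),
$$
\phi(xsy)=\alpha(x,s)\beta(s,y),\qquad\phi(xsty)=\alpha(x,s)\Phi(s,t)\beta(t,y).
$$

*Step 1: words of length $L$ suffice.* We claim that
$$
\bar\alpha(s)\le\Gamma(\alpha^*(s)+2\delta),\qquad\bar\beta(s)\le\Gamma(\beta^*(s)+2\delta).\tag{16}
$$
Take a path $t_0,\dots,t_L=s$ of positive weight, and let $e^{-\mathsf e_j}$ be the weight of its first $j$ edges.

Suppose first that $K|t_j|^2\le \mathsf e_j+K$ for some $j<L$. The word $x=(0,\dots,0,t_j,\dots,t_{L-1})$ and (14) give
$$
\alpha^*(s)+2\delta\ge(|\Phi(0,t_j)|+2\delta)\,e^{\mathsf e_j-\mathsf e_L}\ge e^{-2K}e^{-\mathsf e_L}.
$$
If there is no such $j$, then (5) yields, for all $j<L$,
$$
\mathsf e_{j+1}+K\ge \mathsf e_j+K+c|t_j|^2\ge(1+c/K)(\mathsf e_j+K).
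$$
By (13), it follows that $e^{-\mathsf e_L}\le e^K\delta$. Both cases give the first inequality in (16). The second follows by reversing the paths.

*Step 2: weighted accuracy of $G$.* Put $\alpha_s=\alpha(x_s,s)$ and $\beta_s=\beta(s,y_s)$. The choice in (ii) and (11) imply
$$
\alpha^*(s)\beta^*(s)-\delta\le|\hat\phi(x_ssy_s)|\le|\alpha_s\beta_s|+\delta .
$$
If $s\notin\Lambda_+$, then $\alpha^*(s)\beta^*(s)\le5\delta$. Since $\alpha^*,\beta^*\le1$, (16) gives
$$
\bar\alpha(s)\bar\beta(s)\le10\Gamma^2\delta .\tag{17}
$$
If $s\in\Lambda_+$, then $|\alpha_s\beta_s|\ge3\delta$ and $\alpha^*(s)\beta^*(s)\le\frac53|\alpha_s\beta_s|$. Thus $\alpha^*(s)\le\frac53|\alpha_s|$ and $2\delta\le\frac23|\alpha_s|$, and likewise for $\beta$. Therefore
$$
\bar\alpha(s)\le3\Gamma|\alpha_s|,\qquad\bar\beta(s)\le3\Gamma|\beta_s|.\tag{18}
$$

Define $\Psi(s,t)=\beta_sG(s,t)/\beta_t$ for $s,t\in\Lambda_+$, and $\Psi(s,t)=0$ otherwise. This is a diagonal similarity, which commutes with $\mathcal D(v)$. Hence $p^\Psi=p^G$. We claim that, for all $s,t\in\Lambda$,
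$$
|\Psi(s,t)|\le2|\Phi(s,t)|,\qquad\bar\alpha(s)\,|\Psi(s,t)-\Phi(s,t)|\,\bar\beta(t)\le\Gamma^4\delta.\tag{19}
$$
If $s$ or $t$ lies outside $\Lambda_+$, this follows from (15) and (17).

Otherwise, let $f=\alpha_s\Phi(s,t)\beta_t$. Let $\hat f$ be the numerator of (12), replaced by zero if its modulus is below $4\delta$. Then $|\hat f-f|\le5\delta$ and $|\hat f|\le\frac43|f|$. The number $\theta=\alpha_s\beta_s/\hat\phi(x_ssy_s)$ satisfies $|\theta|\le\frac54$ and $|\theta-1||\alpha_s\beta_s|\le\frac54\delta$. Since $\alpha_s\Psi(s,t)\beta_t=\theta\hat f$, the first claim follows.

By (18), $|f|\le|\alpha_s|\bar\beta(s)\le3\Gamma|\alpha_s\beta_s|$. Hence
$$
|\alpha_s|\,|\Psi(s,t)-\Phi(s,t)|\,|\beta_t|=|\theta\hat f-f|\le\tfrac{25}4\delta+\tfrac{15}4\Gamma\delta\le4\Gamma\delta .
$$
Another use of (18) bounds the second expression in (19) by $36\Gamma^3\delta\le\Gamma^4\delta$.

*Step 3: accumulation of errors.* Let $\mathsf f_n(t)=\|[\Pi_n^\Psi]_{0t}\|_1$ and $\mathsf r_n(s,t)=\|[\Pi_n^\Phi]_{st}\|_1$. Splitting off one factor and using (19), we get
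$$
\begin{aligned}
\mathsf f_n(t)&\le2D\max_s\mathsf f_{n-1}(s)\,|\Phi(s,t)|,\\
\mathsf r_n(s,t)&\le D\max_{s'}|\Phi(s,s')|\,\mathsf r_{n-1}(s',t).
\end{aligned}\tag{20}
$$

Call $t$ *small* if $2De^{-c|t|^2}>1$. For small $t$, (14) gives
$$
|\Phi(t,0)|\ge(2D)^{-2K/c}-2\delta\ge\frac1{2\Gamma}.
$$
We deduce that
$$
\mathsf r_n(s,t)\le\Gamma^2\bar\beta(s)\qquad\text{for small }t\text{ and }n\le M+2.\tag{21}
$$
Indeed, for $n\ge L$, iterating (20) $L$ times and applying Lemma 3 gives the bound $2D^L\bar\beta(s)$. For $n<L$, iterate $n$ times and append the edge $(t,0)$ to the resulting path. This gives $2\Gamma D^L\bar\beta(s)$. Both bounds imply (21), by (13).

We now prove by induction that $\mathsf f_n\le3$ for $n\le M+2$. The case $n=0$ is clear. Suppose that the claim holds for all $j<n$. Iterating (20) $\min\{j,L\}$ times gives $\mathsf f_j(s)\le3\Gamma\bar\alpha(s)$ for these $j$.

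For small $t$, replace the factors $\Psi$ by $\Phi$ one at a time. The products on either side of the replaced factor depend on disjoint variables. By (19), (21) and $3D^2\le\Gamma$,
$$
\begin{aligned}
\|[\Pi^\Psi_n-\Pi^\Phi_n]_{0t}\|_1&\le\sum_{j=0}^{n-1}\sum_{s,s'}\mathsf f_j(s)\,|\Psi(s,s')-\Phi(s,s')|\,\mathsf r_{n-1-j}(s',t)\\
&\le3nD^2\Gamma^7\delta\le n\Gamma^8\delta\le1 .
\end{aligned}\tag{22}
$$
With Lemma 3, this gives $\mathsf f_n(t)\le3$. If $t$ is not small, (5) and (20) give $\mathsf f_n(t)\le6De^{-c|t|^2}\le3$. This completes the induction.

Since $t=0$ is small, (22) with $n=M+2$ proves the lemma. $\square$

### 3.5. Dependence on the remote past

The exact prediction uses infinitely many measurements. We show that the last $M$ blocks suffice. The proof uses the exchange of two replicas known from statistical mechanics (van den Berg, 1993; Sheffield, 2005).

**Lemma 7 (Forgetting).** *For $M\ge4$,*
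$$
\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(S_{M+1}\mid S_{\le M}),\ \operatorname{Law}(S_{M+1}\mid S_{[1,M]})\big)\le\kappa e^{-M/\kappa}.
$$

*Proof.* Use (4), and let $\mu$ be the law of $\omega_k=(P_k,Q_k)$. Given $S_{[1,M]}$, let $\omega'_{[0,M]}$ be an independent copy of $\omega_{[0,M]}$.

Given $S_{[1,M]}$ and $\omega_{[0,M]}$, the variables $S_{\le0}$ and $S_{M+1}$ are independent. Their laws depend only on $\omega_0$ and $\omega_M$, respectively. It therefore suffices to bound the expected distance between the laws of $(\omega_0,\omega_M)$ and $(\omega_0,\omega'_M)$ given $S_{[1,M]}$.

Relative to $\mu^{\otimes2(M+1)}$, the conditional density of $(\omega,\omega')$ is proportional to $\prod_{k=1}^M\psi_k$, where
$$
\psi_k=\exp\Big(-\frac{|S_k-P_k-Q_{k-1}|^2+|S_k-P'_k-Q'_{k-1}|^2}{2\sigma^2}\Big).
$$
Let $\psi_k^*$ be the same expression with $P_k$ and $P_k'$ exchanged. Then
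$$
\psi_k^*/\psi_k=\exp\big((P_k-P_k')^\top(Q_{k-1}-Q'_{k-1})/\sigma^2\big).
$$
Mark each $k$ independently with probability $\min\{1,\psi^*_k/\psi_k\}$. In the joint density, a marked index contributes the factor $\min\{\psi_k,\psi_k^*\}$. An unmarked index contributes $\psi_k-\min\{\psi_k,\psi^*_k\}$.

If $k$ is the first marked index, exchange $\omega_j$ and $\omega'_j$ for all $j\ge k$. This preserves every factor, and it maps $(\omega_0,\omega_M)$ to $(\omega_0,\omega'_M)$. So the distance is at most the probability that no index is marked.

Choose $R$ with $\mathbb P[|\omega_0|>R]\le1/20$. Unconditionally, each of $\omega$ and $\omega'$ is i.i.d. By Hoeffding's inequality, outside an event of probability $2e^{-M/200}$, each has at most $(M+1)/10$ entries of norm above $R$. At least $M/2$ indices then have marking probability at least $e^{-4R^2/\sigma^2}$. The expected distance is thus at most $2e^{-M/200}+(1-e^{-4R^2/\sigma^2})^{M/2}$. $\square$

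### 3.6. Propagation of conditional distributions

Given blocks $v_1,\dots,v_M$, let $\hat q(\cdot\mid v_{[1,M]})$ be the distribution on $\mathbb B_h$ with density proportional to
$$
v\mapsto\big|[\,G\,\mathcal D(v_1)\,G\cdots\mathcal D(v_M)\,G\,\mathcal D(v)\,G\,]_{00}\big|.\tag{23}
$$
If this function vanishes identically, take the uniform distribution.

The prediction $\hat{\mathsf P}_N$ is the law of the following simulation. Compute the last $M$ blocks of residuals $Y_k-\hat\Theta Z_k$ from the measured past. Draw further blocks successively from $\hat q$, each given the preceding $M$ blocks. Feed them into (2), with $\hat\Theta$ in place of $\Theta$, under the policy $\pi$.

**Theorem 1 (Stochastic fundamental lemma in total variation).** *Let Assumptions 1–4 hold, let $L$ be given by (7), and put*
$$
\varepsilon_T=\frac{(\log T)^{33dL}}{\sqrt T}=T^{-1/2+o(1)}.
$$
*For large $T$, with probability at least $1-1/T$, the record has the following property. For every horizon $N\ge1$ and every causal run with fresh noise and $\bar z^2:=\sup_{k\le N}\mathbb E|Z_k|^2<\infty$,*
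$$
\mathbb E\,d_{\rm TV}(\mathsf P_N,\hat{\mathsf P}_N)\le\big(N+\bar z\sqrt N\big)\,\varepsilon_T .\tag{24}
$$
*The expectations are taken with the record fixed, so the policy may depend on the record.*

*Computing $\hat\Theta$ and $G$ takes $T(\log T)^{O(dL)}=T^{1+o(1)}$ real-number operations. Drawing one block takes $(\log T)^{O(d)}$ operations in expectation.*

Under Assumption 2(a), the rate is $\varepsilon_T=T^{-1/2}\exp(O(d(\log\log T)^4))$. Under Assumption 2(b), the $o(1)$ in the exponent is $O(d/\sqrt{\log\log T})$.

*Proof.* Fix a record for which the conclusions of Lemma 5 hold.

*One block.* Let $p$ be the density of $S_{[1,M+1]}$ and $f=|p^G|$. For large $T$ we have $2D\le\lambda^{4d}$. Lemmas 3 and 6 then give
$$
\|f-p\|_1\le(M+2)\Gamma^8\delta+1/T\le\varepsilon_T/2 .
$$
For $v=v_{[1,M]}$ with marginal density $p(v)$, normalizing the two sections gives
$$
p(v)\,d_{\rm TV}\big(p(\cdot\mid v),\hat q(\cdot\mid v)\big)\le\|p(v,\cdot)-f(v,\cdot)\|_1 .
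$$
This also holds when $f(v,\cdot)=0$, since $d_{\rm TV}\le1$. Integrating over $v$ and applying Lemma 7, we obtain
$$
\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(S_k\mid S_{\le k-1}),\ \hat q(\cdot\mid S_{[k-M,k-1]})\big)\le\varepsilon_T .\tag{25}
$$

*Several blocks.* Replace the true transition kernels by $\hat q$ one at a time, starting with the last. By (25), each replacement costs at most $\varepsilon_T$. So the simulation started from the true past residuals is within expected distance $N\varepsilon_T$ of $\operatorname{Law}(V_{[1,N]}\mid V_{\le0})$. Applying (2) and the policy to both laws cannot increase the distance. This proves (24) if $\hat\Theta=\Theta$.

*The error in $\hat\Theta$.* Let $k_0=-M\ell$, and let $\mathbb Q$ be the law of $(\Xi,Y_{\le N})$. Let $\mathbb Q'$ be the law obtained with the same policy and the same $V$ when $\hat\Theta$ replaces $\Theta$ in (2) for $k>k_0$.

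By Lemma 1(ii), given $\mathcal F_{k_0}$, we can write $V_k=\tilde V_k+\sigma\zeta_k$ for $k>k_0$, with $\zeta$ independent of $\tilde V$. Given also $\tilde V$ and the earlier outputs, $Y_k$ is Gaussian with covariance $\sigma^2I$ under both laws. The two means differ by $(\Theta-\hat\Theta)Z_k$. The chain rule for relative entropy and Pinsker's inequality yield
$$
\tau:=d_{\rm TV}(\mathbb Q,\mathbb Q')\le\frac{\|\hat\Theta-\Theta\|}{2\sigma}\,\bar z\sqrt{N+M\ell}\le\tfrac12\varepsilon_T\,\bar z\sqrt N .
$$

Let $\mathbb Q_0$ and $\mathbb Q_0'$ be the marginals up to time $0$. Under $\mathbb Q'$, the residuals computed by the predictor are the true ones. The previous step therefore gives $d_{\rm TV}(\mathbb Q',\mathbb Q'_0\otimes\hat{\mathsf P}_N)\le N\varepsilon_T$. By the triangle inequality,
$$
\mathbb E\,d_{\rm TV}(\mathsf P_N,\hat{\mathsf P}_N)=d_{\rm TV}(\mathbb Q,\mathbb Q_0\otimes\hat{\mathsf P}_N)\le\tau+N\varepsilon_T+\tau ,
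$$
which proves (24).

*Complexity.* Computing $\hat\Theta$ takes $O(T)$ operations. The construction of $G$ uses at most $JD^{2L+3}$ averages, each at cost $O(TL)$. For sampling, the $D$ coefficients of the trigonometric polynomial in (23) cost $O(MD^2)$ operations. Each coefficient is bounded by the $L^1$ norm of the polynomial. So rejection sampling from the uniform distribution, with the sum of their moduli as envelope, needs at most $D$ trials on average. $\square$

Table 1 compares Theorem 1 with the non-Gaussian lemmas on which it builds.

**Table 1.** Stochastic fundamental lemmas for non-Gaussian disturbances.

| Result | Data | Noise model | Distribution | Guarantee |
|---|---|---|---|---|
| Pan et al. (2023) | inputs, outputs, disturbances | state space | known | exact |
| Ou et al. (2025) | undisturbed inputs and outputs | VARX residuals, i.i.d. in the main results | known | exact |
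| Pan et al. (2026) | disturbed inputs and outputs | i.i.d. VARX residuals | unknown | Wasserstein consistency |
| Theorem 1 | disturbed inputs and outputs, excitation | state space with measurement noise | unknown; exponential moment and Gaussian component | total variation $NT^{-1/2+o(1)}$ |

**Remark 2 (Chance constraints).** Inequality (24) bounds the expected error in the probability of every event, including joint and nonconvex constraints. It also applies to a policy that was optimized on the learned model.

**Remark 3 (Undisturbed data).** Suppose that persistently exciting undisturbed data are available, as in Ou et al. (2025). They determine $\Theta$ by the deterministic fundamental lemma. Then $\tau=0$, and the bound $N\varepsilon_T$ holds without any condition on $\bar z$. Assumption 4 can also be dropped, since the residuals (2) do not depend on the inputs of the disturbed record.

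**Remark 4 (Smoothness).** Assumption 3 cannot simply be omitted. Without it, (1) includes i.i.d. outputs with an arbitrary distribution on $[0,1]$. No estimator is consistent in total variation for all of these (Devroye and Györfi, 1990).

## 4. Examples

All examples use the scalar system
$$
X_{k+1}=U_k+W_k^2,\qquad Y_k=X_k+W_k^1+\sigma H_k,
$$
where $W_k=(W_k^1,W_k^2)$ and $\ell=1$. We predict under $U=0$, so that $Y_k=V_k=W^1_k+W^2_{k-1}+\sigma H_k$.

**Example 1 (Linear forecasts are inconsistent).** Let $W_k=(\eta_k,2\eta_k)$ with independent uniform signs $\eta_k$. This moving average is not invertible, a known source of nonlinear predictions (Rosenblatt, 2000). Consider any prediction of $Y_1$ that adds independent noise of a fixed law $\nu$ to a finite sum $\hat y=\sum_{j\ge0}c_jY_{-j}$. We show that its expected error is at least $1/4-o(1)$ as $\sigma\to0$.

Let $\mu_\Delta$ be the law of $\eta_1+\sigma H_1+\Delta$. The output $Y_0$ determines $\eta_0$ with probability tending to one. So the error is $\mathbb E\,d_{\rm TV}(\nu,\mu_\Delta)+o(1)$, where $\Delta=2\eta_0-\hat y$.

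The coefficients $\theta_j$ of $\eta_{-j}$ in $\Delta$ satisfy $\sum_j\theta_jx^j=2-(1+2x)\sum_jc_jx^j$. Setting $x=-1/2$ shows that $|\theta_j|\ge1$ for some $j$. Flipping $\eta_{-j}$ gives a variable $\Delta'$ with the law of $\Delta$ and $|\Delta-\Delta'|\ge2$. Hence $d_{\rm TV}(\mu_\Delta,\mu_{\Delta'})\ge1/2-o(1)$, and the triangle inequality proves the claim.

**Example 2 (Heavier tails).** Following Ingham (1934), take a density
$$
f(x)\propto\prod_{j\ge2}\Big(\frac{\sin b_jx}{b_jx}\Big)^2,\qquad b_j\propto\frac1{j\log^2j},\qquad 2\sum_jb_j<1 .
$$
Its characteristic function vanishes outside $(-1,1)$. Counting the factors with $b_j|x|\ge e$ shows that $f(x)\le\kappa\exp(-|x|/(\kappa\log^2|x|))$ for large $|x|$. Thus $\int e^{|x|^\theta}f\,\mathrm dx<\infty$ for every $\theta\in(0,1)$.

Fix $n\ge1$. Let $\omega_j=2j$ for $0\le j\le n+1$, and $\omega_{n+2}=0$. Let $W_k$ have one of the densities
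$$
f(x)f(y),\qquad f(x)f(y)\Big(1+\frac1{n+2}\sum_{j=0}^{n+1}\cos(\omega_jx+\omega_{j+1}y)\Big).
$$
The sets $I_j=\{t:\big||t|-2j\big|<1\}$, $0\le j\le n+1$, are disjoint. The two functions $\Phi$ agree on $I_0\times I_0$. Elsewhere the first vanishes, and the second is nonzero only on the sets $I_j\times I_{j+1}$, with indices modulo $n+2$.

A path of nonzero weight that leaves $I_0$ therefore needs $n+2$ edges to return. By (6), the two laws of $V_{[1,n]}$ coincide. However, $\phi(\omega_1,\dots,\omega_{n+1})$ vanishes for the first density and not for the second. So for these tails, Lemma 2 fails for every window length.

**Example 3 (Lower bound).** Let $\sigma=1$ and $W_k=(\pm\theta,0)$ with $\theta=(8T)^{-1/2}$ and an unknown fixed sign. Consider any predictor that uses the record and at most $T$ samples of the new run. The two laws of its data have relative entropy at most $1/2$, hence distance at most $1/2$. The two true predictions have distance $\mathbb P[|H_0|\le\theta\sqrt N]$.

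By the triangle inequality, for one of the signs the error, averaged over all data, is at least
$$
\tfrac14\,\mathbb P\big[|H_0|\le\theta\sqrt N\big]\ge\kappa^{-1}\min\{1,\sqrt{N/T}\}.
$$
Thus the exponent of $T$ in Theorem 1 cannot be improved.

## 5. Conclusion

We have shown that non-Gaussian uncertainty propagation needs neither disturbance measurements, nor a known distribution, nor independent VARX residuals. For controllable and observable systems whose i.i.d. noise has an exponential moment and a nondegenerate Gaussian component, one stabilized experiment suffices. It yields the steady-state Bayesian prediction at a nearly parametric rate and in nearly linear time.

Two limitations remain. The upper bound is linear in the horizon $N$, whereas the lower bound grows like $\sqrt N$. Also, the guarantees are asymptotic for fixed dimensions: the parameters were chosen for the proofs, the required $T$ is very large, and the method has not been tested numerically.
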